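# Yule's nonsense correlation for mean-reverting diffusion paths: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho(T)$ be the empirical correlation on $[0,T]$ of two independent solutions of $dX=b(X)\,dt+dW$, $X(0)=0$, with the same locally bounded drift $b$. We assume mean reversion in a weak sense, for which it suffices that $xb(x)\le0$ for large $|x|$. Put

$$p(x):=\exp\Big(2\int_0^xb(y)\,dy\Big),\qquad M(r):=\int_{-r}^rp(x)\,dx .$$

Within this class we determine exactly when each of three limit theorems holds. First, $\rho(T)\to0$ in probability if and only if $M$ is slowly varying. Second, $\rho(T)\to0$ almost surely if and only if $M$ is bounded, that is, the diffusion is positive recurrent; otherwise $\limsup\rho(T)=1$ almost surely. Third, $\sqrt T\rho(T)$ is tight if and only if $\int|x|^7p(x)^2dx<\infty$, and it is then asymptotically normal. The same criteria hold for observations on any fixed mesh. No moments, smoothness, symmetry or regular variation are assumed.

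## 1 Introduction

This paper asks how much mean reversion is needed to remove Yule's "nonsense correlation" between two independent paths. The statistic in question is

$$\rho(T):=\frac{Y_{12}(T)}{\sqrt{Y_{11}(T)Y_{22}(T)}},\qquad Y_{ij}(T):=\int_0^T(X_i(t)-\bar X_i)(X_j(t)-\bar X_j)\,dt,$$

where $\bar X_i$ is the average of $X_i$ over $[0,T]$. The paths solve

$$dX_i(t)=b(X_i(t))\,dt+dW^i(t),\qquad X_i(0)=0,\quad i=1,2, \tag{1}$$

with independent Brownian motions $W^1,W^2$ and a locally bounded Borel drift $b$. We set $p(x):=\exp(2\int_0^xb)$ and $M(r):=\int_{-r}^rp$. Our standing assumption is that, for some $\kappa\ge1$,

$$p(y)\le\kappa\,p(x)\quad\text{whenever }0\le x\le y\text{ or }y\le x\le0. \tag{H}$$

It holds if $xb(x)\le0$ for all large $|x|$. It therefore covers the Wiener process, the Ornstein–Uhlenbeck (OU) processes, confining potentials with several wells, and restoring forces that are arbitrarily weak, irregular or asymmetric.

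Yule [19] observed in 1926 that the correlation of two independent random walks does not concentrate at $0$. Phillips [15] identified its limit as the law of $\rho(1)$ for $b=0$. Ernst, Shepp and Wyner [8] computed the variance of this law, Ernst, Rogers and Zhou [7] its higher moments, and Pillai [16] its density and tails. Xie and Zhu [18] found the same phenomenon for rank correlations.

For $b(x)=-\theta x$ with $\theta>0$, the phenomenon disappears and $\sqrt T\rho(T)$ is asymptotically normal [7]. Douissi, Es-Sebaiy and Viens [5], whose paper is our starting point, used Wiener chaos to obtain a rate of convergence. They also proved a strong law and a central limit theorem for discrete data. Later work treats Gaussian AR(1) sequences [6] and correlated OU paths [4].

The authors of [5] attribute the contrast between these two cases to mean reversion, and raise the question of what happens for paths that differ substantially from Wiener paths. Linear drifts cannot show where the transition occurs, since all $\theta>0$ are equivalent under scaling. We locate it for every drift satisfying (H). There turn out to be three different boundaries (Theorems 13, 11 and 17):

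$$\begin{aligned}
\rho(T)\to0\text{ in probability}&\iff M(2r)/M(r)\to1\text{ as }r\to\infty,\\
\rho(T)\to0\text{ almost surely}&\iff M(\infty)<\infty,\\
(\sqrt T\rho(T))_{T\ge1}\text{ is tight}&\iff\int_{\mathbb R}|x|^7p(x)^2\,dx<\infty .
\end{aligned}$$

In the third case $\sqrt T\rho(T)$ has a normal limit. The second equivalence is a dichotomy: almost surely, $\limsup\rho(T)$ is $0$ for a positive recurrent diffusion and $1$ for a null recurrent one.

Thus the weak law does not require a stationary distribution. The strong law requires one, but none of its moments. Between the two lies a regime where the correlation is small with high probability at any given large horizon, yet returns arbitrarily close to $1$ at arbitrarily late times. A finite stationary variance is not enough for the rate $\sqrt T$. Theorem 19 gives the same three criteria for Pearson's coefficient computed on a fixed mesh.

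Two parts of this picture rest on standard theory. With a finite stationary variance, the strong law is the ergodic theorem. With square-integrable covariances, asymptotic normality follows from the theorem of Kipnis and Varadhan [12]; see [1] for additive functionals of heavy-tailed diffusions. Infinite-variance sample correlations have been studied under regular variation, notably for moving averages by Davis and Resnick [3]. To our knowledge, the laws without moments, the explicit integral test and the three converses are new. We do not consider rates in Kolmogorov distance, unequal drifts, or drifts violating (H).

We now describe the methods. When the variance is infinite, the denominator of $\rho(T)$ need not have a deterministic equivalent. We therefore index each path by its accumulated energy $\int_0^tX_i^2$ rather than by time. Energy is invariant under time reversal, and this yields bounds whose sum over all scales is controlled by $M(\infty)$ alone.

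For the converse, we count the scales $r$ at which both paths are simultaneously at a height of order $r$ while their energies are still of order $r^4$. There are infinitely many such scales when $M$ is unbounded, and each gives the correlation a fixed chance of approaching $1$.

We borrow the forward–backward martingales of Lyons and Zheng [14], an inequality of Takeda [17], and the second-moment method of Kochen and Stone [13]. A resampling step is in the spirit of the decoupling used in [2].

Section 2 collects the tools. Section 3 treats continuous observations and Section 4 discrete ones. Section 5 gives examples.

## 2 Preliminaries

### 2.1 Elements of one-dimensional diffusion theory

We refer to [11, Section 5.5] and [9] for the standard facts below. We write $X$ for a solution of the equation in (1), and $\mathbf P_x$ for its law when started at $x$. Positive constants $c,C$ may depend on $b$ and on parameters declared fixed, but never on a scale $r$ or a horizon $T$.

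- **Notation.** Let $m(dx):=p(x)dx$ and $\mathbb D:=\{1,2,4,\dots\}$. Put
$$A(t):=\int_0^tX(u)^2du,\quad M_k(r):=\int_{-r}^r|x|^k\,dm,\quad q(r):=\sup_{|x|\ge r}p(x),\quad \varepsilon(r):=\frac{rq(r)}{M(r)} .$$
The energy of $X_i$ is denoted by $A_i$. If $M(\infty)<\infty$, we put $\pi:=m/M(\infty)$. By *finite variance* we mean $M_2(\infty)<\infty$. The function $M$ is *slowly varying* if $M(2r)/M(r)\to1$; this includes bounded $M$.

- **Consequences of (H).** On at least one of the intervals $[0,r]$, $[-r,0]$ we have $p\ge q(r)/\kappa$. Choose one and call it the *heavy side* at scale $r$. This fact and a change of variables give, for $r\le r'$,
$$M_k(r)\ge c\,r^{k+1}q(r/2),\qquad M_k(r')\le\kappa(r'/r)^{k+1}M_k(r). \tag{2}$$
Moreover $\varepsilon\le\kappa$ and $M(2r)\le(1+2\varepsilon(r))M(r)$. Hence
$$M(\infty)=\infty\Rightarrow\sum_{r\in\mathbb D}\varepsilon(r)=\infty,\qquad M\text{ not slowly varying}\Rightarrow\limsup_{r\in\mathbb D}\varepsilon(r)>0. \tag{3}$$

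- **Scale function.** The generator is $Lf=(pf')'/(2p)$, and the scale function is $s(x):=\int_0^xdy/p(y)$. Since $p\le\kappa$, the diffusion is recurrent and does not explode. By (H), for $x$ between $0$ and $y\ne0$,
$$|s(y)|p(y)\le\kappa|y|,\qquad \mathbf P_x(X\text{ hits }y\text{ before }0)=\frac{s(x)}{s(y)}\le\kappa\frac xy. \tag{4}$$
Started at $x$ and killed on leaving $(\alpha,\beta)$, the process has mean occupation density
$$2\,\frac{(s(x\wedge y)-s(\alpha))(s(\beta)-s(x\vee y))}{s(\beta)-s(\alpha)}\,p(y). \tag{5}$$
In particular, a cycle from $0$ to $1$ and back has mean occupation measure $2s(1)m$. The mean number of cycles begun by time $T$ is $O(1+T)$, so Wald's identity gives
$$\mathbf E_0\int_0^Tf(X(t))\,dt\le C(1+T)\int f\,dm,\qquad f\ge0. \tag{6}$$

- **Growth.** The function $v(x):=2\int_0^xp(y)^{-1}\int_0^yp(z)\,dz\,dy$ satisfies $Lv=1$ and $v(x)\ge x^2/\kappa$. By optional stopping and (4),
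$$\mathbf P_0\Big(\max_{[0,T]}|X|\ge R\Big)\le\frac T{v(R)\wedge v(-R)},\qquad \mathbf P_x\Big(\max_{[0,T]}|X|\ge R\Big)\le\frac{\kappa|x|}R+\frac{\kappa T}{R^2}. \tag{7}$$

- **Coupling.** For independent solutions $X,X'$, the local martingale $s(X)-s(X')$ has bracket at least $2t/\kappa^2$, so it hits $0$. Solutions with any two initial laws can therefore be coupled to agree eventually. It follows that a shift-invariant event for $(X_1,X_2)$ has probability $0$ or $1$, the same for all initial laws. If $M$ is bounded, the stationary pair and its sampled versions are ergodic.

- **Reversibility.** The semigroup $P_t$ is strong Feller and symmetric on $L^2(m)$, with Dirichlet form $\frac12\int f'^2dm$. When $M$ is bounded, the stationary pair has Dirichlet form $\mathcal E(g)=\frac12\int|\nabla g|^2d\pi^{\otimes2}$. By the spectral theorem, the autocovariance of any square-integrable function of the pair is nonnegative and nonincreasing on $[0,\infty)$.

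- **The Kipnis–Varadhan theorem** [12]. Let $F$ be a centered square-integrable function of a stationary, ergodic, reversible Markov process, with integrable autocovariance $\Gamma$. Then $T^{-1/2}\int_0^TF\,dt$ converges in law to $\mathcal N(0,\int_{\mathbb R}\Gamma)$. The same holds in discrete time, with sums in place of integrals.

- **Stability of correlations.** For nonconstant $f_i,g_i\in L^2[0,T]$, comparing the centered unit vectors gives
$$|\operatorname{corr}(f_1,f_2)-\operatorname{corr}(g_1,g_2)|\le2\sum_{i=1}^2\frac{\|f_i-g_i\|_2}{\|g_i-\bar g_i\|_2}. \tag{8}$$

### 2.2 Four estimates

We shall center functions locally, by setting

$$[f]_r:=\Big(f-\frac1{M(r)}\int_{-r}^rf\,dm\Big)\mathbf 1_{[-r,r]} .$$

If $|f(x)|\le|x|$, two applications of the Cauchy–Schwarz inequality give

$$\int x^2[f]_r^2\,dm\le2M_4(r)+2M_2(r)^2/M(r)\le4M_4(r). \tag{9}$$

**Lemma 1.** *Let $\phi$ be bounded, vanish outside $[-r,r]$, and satisfy $\int\phi\,dm=0$.*

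*(a) For all $x$, all $T$ and all bounded stopping times $\tau$,*
$$\Big|\mathbf E_x\int_0^\tau\phi(X)\,dt\Big|\le Cr^2\|\phi\|_\infty,\qquad \mathbf E_x\Big|\int_0^T\phi(X)\,dt\Big|\le C(r^2+r\sqrt T)\|\phi\|_\infty .$$

*(b) If $M$ is bounded and $y\in L^2[0,T]$ is deterministic, then*
$$\mathbf E_\pi\sup_{t\le T}\Big|\int_0^t\phi(X(u))y(u)\,du\Big|^2\le C\|y\|_2^2\int x^2\phi^2\,dm .$$

**Proof.** Define $h$, up to a constant, by
$$p(x)h'(x)=-2\int_x^\infty\phi\,dm=2\int_{-\infty}^x\phi\,dm .$$
Then $Lh=\phi$, and $h'$ vanishes outside $[-r,r]$. Using the first expression for $x\ge0$ and the second for $x\le0$, (H) gives $|h'|\le2\kappa r\|\phi\|_\infty$. Part (a) follows because
$$N_t:=h(X(t))-h(X(0))-\int_0^t\phi(X)\,du$$
is a martingale with bracket $\int_0^th'(X)^2du$.

For $x>0$, (H) also gives $|h'(x)|\sqrt{p(x)}\le2\sqrt\kappa\int_x^\infty|\phi|\sqrt p$, and symmetrically for $x<0$. By Hardy's inequality, $\int h'^2dm\le16\kappa\int x^2\phi^2dm$.

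Under $\mathbf P_\pi$, let $N^*$ be the martingale built in the same way from the reversed path $X(T-\cdot)$. Then $N_t+N^*_T-N^*_{T-t}=-2\int_0^t\phi(X)\,du$. Hence, first for step functions $y$ and then by density,
$$-2\int_0^t\phi(X)y\,du=\int_0^ty\,dN+\int_{T-t}^Ty(T-u)\,dN^*_u .$$
Doob's inequality proves (b). ∎

The next lemma is a one-dimensional form of Takeda's inequality [17].

**Lemma 2.** *Let $J$ be a bounded interval and $J^h$ its closed $h$-neighborhood. Then*
$$\int_J\mathbf P_x\Big(\max_{u\le t}|X(u)-x|\ge h\Big)m(dx)\le4\,m(J^h)\,e^{-h^2/(2t)} .$$

**Proof.** For $x\in J$ the probability is unchanged if $X$ is reflected at the ends of $J^h$. Start the reflected process from its reversible law $m(\cdot\cap J^h)/m(J^h)$. Let $W$ and $W^*$ be the Brownian motions driving it and its reversal on $[0,t]$. Subtracting the two equations cancels the drift and the boundary local times, and leaves
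$$2(X(u)-X(0))=W_u-(W^*_t-W^*_{t-u}).$$
Each of the two Brownian motions on the right reaches absolute value $h$ by time $t$ with probability at most $2e^{-h^2/(2t)}$. ∎

**Lemma 3.** *For Borel $f\ge0$ and $t>0$, we have $\mathbf E_0f(X(t))\le(1+\kappa)\|f\|_{L^2(m)}M(\sqrt t)^{-1/2}$.*

**Proof.** We may assume that $f$ is bounded and in $L^2(m)$. By the spectral theorem, $g:=P_tf$ satisfies $\|g\|\le\|f\|$ and $\|g'\|\le t^{-1/2}\|f\|$ in $L^2(m)$. Integrate $g(0)\le g(y)+|\int_0^yg'|$ against $m(dy)$ over $[-r,r]$. By (H),
$$M(r)g(0)\le\int_{-r}^r(g+\kappa r|g'|)\,dm\le\sqrt{M(r)}\,\big(\|g\|+\kappa r\|g'\|\big).$$
Take $r=\sqrt t$. ∎

Call $r$ *regular* if $q(r/4)\le256\,q(r)$. If the heavy side at scale $r$ is the positive one, put

$$I_r:=[r/4,r],\qquad B_r:=[r/2,3r/4],\qquad y_-:=9r/16,\qquad y_+:=11r/16 .$$

Otherwise take the mirror images. We write all arguments concerning a single scale for the positive side.

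**Lemma 4 (steering).** *Fix $0<\eta\le1/32$ and $N\ge1$. There is $c>0$ such that, for all regular $r$, all $x\in B_r$ and $y\in\{y_-,y_+\}$,*
$$\mathbf P_x\big(X\in I_r\text{ on }[0,Nr^2],\ |X-y|\le\eta r\text{ on }[r^2,Nr^2]\big)\ge c .$$

**Proof.** On $I_r$ we have $1/256\le q(r)/p\le\kappa$. The process $q(r)\big(s(X(r^2t))-s(x)\big)/r$ is a time-changed Brownian motion. While $X\in I_r$, its clock runs at a rate between $256^{-2}$ and $\kappa^2$.

Consider the function that moves linearly from $0$ to $z:=q(r)(s(y)-s(x))/r$ in time $256^{-2}$ and then stays constant. Since $|z|\le\kappa$, the Brownian motion stays within $\eta/256$ of this function on $[0,\kappa^2N]$ with probability at least $c$. On that event, $X$ stays within $\eta r$ of the segment joining $x$ and $y$ until time $Nr^2$. From time $r^2$ on, it is within $\eta r$ of $y$. ∎

A steered path lies in $B_r$ during $[r^2,Nr^2]$, so the lemma can be applied repeatedly.

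## 3 Continuous observations

### 3.1 Almost sure convergence when $M$ is bounded

In this subsection $M(\infty)<\infty$. In Lemmas 5 and 6 the processes start independently from the law $\nu:=\pi(\cdot\mid[-1,1])$, and $r,r'\ge2$ are dyadic. Define

$$\sigma_r:=\inf\{t:A(t)=r^4\},\qquad t_r:=\frac{r^4}{M_2(r)},\qquad \delta_r:=\frac{M_4(r)}{r^4}.$$

By Fubini's theorem and (2),

$$\sum_r\delta_r\le CM(\infty)<\infty,\qquad \frac{t_r}{t_{r'}}\le\kappa\frac r{r'}\quad(r\le r'). \tag{10}$$

**Lemma 5.** *For all $t\ge0$ and $f\ge0$,*
$$\mathbf E_\nu[f(X(t));\,\sigma_r>t]\le Ce^{-ct/t_r}\pi(f), \tag{11}$$
$$\mathbf E_\nu[X(t)^2;\,|X(t)|>r,\ \sigma_r>t]\le Ce^{-ct/t_r}r^3q(r/2). \tag{12}$$

**Proof.** Let $\phi:=[x^2]_r$. Then $|\phi|\le r^2$, and $M_2(r)/M(r)\le x^2-\phi(x)$ for every $x$. Integrate this along the path up to $\sigma_r\wedge t$ and apply Lemma 1(a). This gives $\sup_x\mathbf E_x\sigma_r\le Ct_r$. By the Markov property,
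$$\sup_x\mathbf P_x(\sigma_r>t)\le Ce^{-ct/t_r}.$$

The event $\{\sigma_r>t\}=\{A(t)<r^4\}$ is invariant under reversal of $[0,t]$. Therefore
$$\mathbf E_\nu[f(X(t));\sigma_r>t]=\frac1{M(1)}\int f(x)k(x)\,m(dx),\qquad k(x):=\mathbf P_x(\sigma_r>t,\ |X(t)|\le1),$$
which proves (11).

Now let $R<|x|\le2R$ with dyadic $R\ge r$. A path counted by $k(x)$ must move a distance $R/2$ from $x$. Until it does, its energy grows at rate at least $R^2/4$. So it moves this distance within time $4r^4/R^2$. Lemma 2 and the preceding bound give
$$\int_{R<|x|\le2R}k\,dm\le CRq(r/2)\min\big(e^{-ct/t_r},\,e^{-R^4/(32r^4)}\big).$$
Bound the minimum by the geometric mean, multiply by $4R^2$, and sum over $R$ to get (12). ∎

Let $U_r(t):=r^{-2}|X(t)|\mathbf 1_{\{t<\sigma_r\}}$, which is a unit vector of $L^2(\mathbb R_+)$. Let $V_r:=U_r\mathbf 1_{\{|X|>r\}}$. Put $\ell_r:=M_1(r)/M(r)$ and $\phi_r:=[\,|x|\,]_r$. For every $x$,

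$$\ell_r+\phi_r(x)\le|x|\le\ell_r+\phi_r(x)+|x|\mathbf 1_{\{|x|>r\}}. \tag{13}$$

With superscripts indicating the path, define

$$G_{r,r'}:=\sup_{t\le\sigma_r^{(1)}}\Big|r^{-2}\int_0^t\phi_r(X_1)U^{(2)}_{r'}\,du\Big|,\qquad J_{r,r'}:=\int_0^\infty V_r^{(1)}U_{r'}^{(2)}\,du .$$

**Lemma 6.** *Almost surely, $\sup_{r'\ge r}(G_{r,r'}+J_{r,r'})\to0$ as $r\to\infty$, and $\ell_r\sqrt{\sigma_r}\le2r^2$ for all large $r$.*

**Proof.** By Lemma 5 and (2),
$$\sup_t\mathbf E\,U_r(t)^2\le C/t_r,\qquad \mathbf E\|V_r\|_2^2\le Ct_r\delta_r/r^2 .$$
Where $V_r$ is nonzero it exceeds $1/r$. Since $\|V_r\|_2\le1$, this gives $\|V_r\|_1\le r\|V_r\|_2^2\le r\|V_r\|_2$. By independence,
$$\mathbf EJ_{r,r'}^2\le\mathbf E\|V_r\|_1^2\ \sup_t\mathbf E\,U_{r'}(t)^2\le C\delta_rt_r/t_{r'} .$$

Next, $G_{r,r'}$ is at most the sum over $n\ge0$ of
$$\mathbf 1_{\{\sigma^{(1)}_r>nt_r\}}\sup_{t\le t_r}\Big|r^{-2}\int_{nt_r}^{nt_r+t}\phi_r(X_1)U^{(2)}_{r'}\,du\Big| .$$
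Condition on $X_2$ and apply the Markov property of $X_1$ at time $nt_r$. By (11), Lemma 1(b) and (9), this term has second moment at most $Ce^{-cn}\delta_rt_r/t_{r'}$. Minkowski's inequality gives $\mathbf EG_{r,r'}^2\le C\delta_rt_r/t_{r'}$. By (10),
$$\sum_{r\le r'}\mathbf E\big(G_{r,r'}^2+J_{r,r'}^2\big)<\infty,$$
which proves the first claim.

For the second, put $t:=4r^4/\ell_r^2$. If $\sigma_r>t$, then $\int_0^t|X|\le r^2\sqrt t$, whereas $\ell_rt=2r^2\sqrt t$. By (13), $\int_0^t\phi_r(X)\le-r^2\sqrt t$. Since $\nu\le C\pi$, Lemma 1(b) and (9) bound the probability of this event by $C\delta_r$. The Borel–Cantelli lemma applies. ∎

**Proposition 7.** *If $M$ is bounded, then $\rho(T)\to0$ almost surely. If moreover the variance is infinite, then $Y_{ii}(T)/T\to\infty$ almost surely.*

**Proof.** With finite variance this is the ergodic theorem. Otherwise $A(T)/T\to\infty$, and for every $K$,
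$$\frac{\int_0^T|X|}{\sqrt{TA(T)}}\le K\sqrt{\frac T{A(T)}}+\Big(\frac1T\int_0^T\mathbf 1_{\{|X|>K\}}\Big)^{1/2}\longrightarrow\pi(|x|>K)^{1/2}. \tag{14}$$
So the left side tends to $0$. Consequently $Y_{ii}(T)\sim A_i(T)$, and it suffices to show that
$$\int_0^T|X_1X_2|\,dt=o\Big(\sqrt{A_1(T)A_2(T)}\Big).$$
This event is shift-invariant, so we may start from $\nu\otimes\nu$.

For large $T$, choose dyadic $r_i$ with $r_i^4/16<A_i(T)\le r_i^4$. Then $T\le\sigma^{(i)}_{r_i}$. If $r_1\le r_2$, then (13) gives
$$\frac1{r_1^2r_2^2}\int_0^T|X_1X_2|\le G_{r_1,r_2}+J_{r_1,r_2}+\frac{\ell_{r_1}\sqrt T}{r_1^2}\cdot\frac{\int_0^T|X_2|}{\sqrt{TA_2(T)}} .$$
The right side tends to $0$ by Lemma 6 and (14). If $r_2<r_1$, exchange the two paths. ∎

### 3.2 Large correlations when $M$ is unbounded

The paths now start at $0$ again. We first show that a simultaneous visit to $B_r$ with moderate energy can produce a correlation close to $1$.

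**Lemma 8.** *Fix $K,\delta>0$. There are $N\ge1$ and $c>0$ with the following property. Let $r$ be regular and let $\zeta$ be a stopping time. On the event that $X_i(\zeta)\in B_r$ and $A_i(\zeta)\le Kr^4$ for $i=1,2$, with conditional probability at least $c$,*
$$\rho(T)\ge1-\delta\ \text{ and }\ Y_{11}(T)\wedge Y_{22}(T)\ge r^4\quad\text{for all }T\in[\zeta+(2N-1)r^2,\ \zeta+2Nr^2].$$

**Proof.** Apply Lemma 4 with $N$ large and $\eta=N^{-1/2}$. Steer both paths to $y_-$ for a time $Nr^2$, and then to $y_+$ for a time $Nr^2$. Let $g$ equal $0$ on $[0,\zeta]$, and $y_-$ and $y_+$ on these two periods. On the steering event, in $L^2[0,T]$,
$$\|X_i-g\|_2^2\le(K+4)r^4,\qquad \|g-\bar g\|_2^2\ge(N-1)r^4/128 .$$
For $N$ large enough, the claims follow from (8) and the triangle inequality. ∎

Call $r\in\mathbb D$ a *record* if $r^2q(r)\ge y^2q(y)$ for all $y\in\mathbb D$ with $y\le r$. A record $r\ge4$ is regular. It satisfies $q(r)\ge c/r^2$, and $q(y)\le\min(\kappa,Cq(r)r^2/y^2)$ for all real $y\in(0,r]$. Integrating, we obtain

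$$M_2(r)\le Cr^3q(r),\qquad M(r)\le Cr\sqrt{q(r)},\qquad r^2/\varepsilon(r)\le Cr^3. \tag{15}$$

If $r$ is the last record not exceeding $y\in\mathbb D$, then $\varepsilon(y)\le(r/y)\varepsilon(r)$. Therefore *both implications in (3) remain true when $r$ runs only over records*.

**Lemma 9.** *There are $K_0,c>0$ such that, for every record $r\ge4$, with probability at least $c$ the path $X$ enters $B_r$ at a time $H\le K_0r^2/\varepsilon(r)$ with $A(H)\le K_0r^4$.*

**Proof.** Let $H$ be the exit time of $(-r/2,r/2)$. We have
$$s(r/2)\le Cr/q(r),\qquad |s(-r/2)|\ge\frac r{4q(r/4)}\ge cr/q(r).$$
So the exit is at $r/2$ with probability bounded below. By (5), the mean occupation density before $H$ is at most $2s(r/2)p$. Hence $\mathbf EH\le Cr^2/\varepsilon(r)$, and $\mathbf EA(H)\le Cr^4$ by (15). Markov's inequality completes the proof. ∎

**Proposition 10.** *Suppose $M$ is unbounded. There is a constant $K_1$ such that, almost surely, for infinitely many records $r$ there is a time $t\le K_1r^3$ with $X_i(t)\in B_r$ and $A_i(t)\le K_1r^4$ for $i=1,2$.*

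**Proof.** Let $K:=K_0+2\kappa$. For records $r\ge4$ define
$$\chi_r(t):=\mathbf 1\{X(t)\in B_r,\ A(t)\le Kr^4,\ t\le Kr^2/\varepsilon(r)\},\qquad u_r^x(t):=\mathbf E_x\chi_r(t),$$
$$Z_r:=r^{-2}\int_0^\infty\chi_r^{(1)}\chi_r^{(2)}\,dt,\qquad z_r:=\mathbf EZ_r=r^{-2}\|u_r^0\|_2^2 .$$
In $B_r$ the energy grows at rate at least $r^2/4$. Hence $\int\chi_r\le4Kr^2$ and $Z_r\le4K$.

*First moment.* Lemma 9, followed by Lemma 4 with $N=2$, gives $\|u_r^0\|_1\ge cr^2$. The function $u_r^0$ vanishes after time $Kr^2/\varepsilon(r)$, so the Cauchy–Schwarz inequality gives $z_r\ge c\,\varepsilon(r)$. Thus $\sum z_r=\infty$.

*Second moment.* Let $r<r'$ be records and $x\in B_r$. Let $\tau_0$ be the hitting time of $0$, and $\Lambda_x$ its law under $\mathbf P_x$. Restarting time and energy from zero only weakens the constraints in $\chi_{r'}$. Therefore
$$u_{r'}^x\le w+\Lambda_x*u_{r'}^0,\qquad w(t):=\mathbf E_x[\chi_{r'}(t);\,t<\tau_0].$$
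By (4), $\|w\|_\infty\le Cr/r'$ and $\|w\|_1\le Crr'$, so $\|w\|_2\le Cr$. Convolution with a probability measure contracts $L^2$, and thus
$$r'^{-2}\|u_{r'}^x\|_2^2\le2z_{r'}+C(r/r')^2. \tag{16}$$

Write $Z_rZ_{r'}$ as a double integral over $(t,t')$. For $t'\ge t$, use the Markov property at $t$, independence, the Cauchy–Schwarz inequality and (16). For $t'<t$, note that $A_1(t)\le Kr^4$ limits the earlier time spent by $X_1$ in $B_{r'}$ to $4Kr^4/r'^2$. Together these give
$$\mathbf E[Z_rZ_{r'}]\le z_r\big(2z_{r'}+C(r/r')^2\big).$$
Every partial sum $S$ of $\sum Z_r$ therefore satisfies $\mathbf ES^2\le2(\mathbf ES)^2+C\,\mathbf ES$. By the Paley–Zygmund inequality, $\sum Z_r=\infty$ with positive probability. On that event infinitely many $Z_r$ are positive.

*Zero–one law.* By (15), there is a constant $K'$ for which the following event has positive probability: there exist records $r_n\to\infty$ and times $t_n$ with $X_i(t_n)\in B_{r_n}$ and
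$$\limsup_nA_i(t_n)/r_n^4\le K'\quad(i=1,2),\qquad\limsup_nt_n/r_n^3\le K'.$$
This event is shift-invariant, so it has probability $1$. Take $K_1=2K'$. ∎

**Theorem 11.** *Assume (H). If $M(\infty)<\infty$, then $\rho(T)\to0$ almost surely. If $M(\infty)=\infty$, then*
$$\limsup_{T\to\infty}\rho(T)=1\quad\text{almost surely}.$$
*In the second case, if $b$ is odd, then almost surely every point of $[-1,1]$ is a limit point of $\rho(T)$.*

**Proof.** The first claim is Proposition 7. For the second, fix $\delta>0$ and take $N$ from Lemma 8 with $K=K_1$. We run successive trials. Trial $n$ starts at the first time after the end of trial $n-1$ at which the conditions of Proposition 10 hold for some record $r\ge4n$. It lasts for a time $2Nr^2$.

By Proposition 10 all trials take place. By Lemma 8 each succeeds with conditional probability at least $c$. So infinitely many succeed, and $\limsup\rho\ge1-\delta$.

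If $b$ is odd, $(X_1,-X_2)$ has the law of $(X_1,X_2)$, so $\liminf\rho=-1$. The last claim follows since $\rho$ is continuous. ∎

### 3.3 Convergence in probability

**Proposition 12.** *Suppose $M$ is unbounded and slowly varying. Then $A(T)/T\to\infty$ in probability, and*
$$\sup_y\ \mathbf E\,\frac{\big|\int_0^TXy\,dt\big|}{\sqrt{A(T)}}\longrightarrow0,$$
*where $y$ runs over the deterministic unit vectors of $L^2[0,T]$.*

**Proof.** Fix $\eta\in(0,1/6)$. Define $R_1<R_2<R_3$ by
$$M(R_j)=\big(1-(4-j)\eta\big)M(\sqrt T),\qquad j=1,2,3 .$$
As $M$ is unbounded, $R_1\to\infty$. Slow variation then gives $R_2/R_1\to\infty$ and $R_3=o(\sqrt T)$. We show that the path is rarely beyond $R_1$, although it acquires almost all its energy there.

For $K>1$, (7) gives $\mathbf P(|X(t)|>K\sqrt t)\le\kappa/K^2$. If $t\le T$ and $K\sqrt t>R_1$, Lemma 3 gives
$$\mathbf P\big(R_1<|X(t)|\le K\sqrt t\big)\le(1+\kappa)\Big(\frac{M(K\sqrt T)-M(R_1)}{M(R_1/K)}\Big)^{1/2}.$$
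The fraction tends to $3\eta/(1-3\eta)$. Letting $T\to\infty$ and then $K\to\infty$, we get
$$\limsup_{T\to\infty}\ \sup_{t\le T}\mathbf P(|X(t)|>R_1)\le(1+\kappa)\sqrt{6\eta}. \tag{17}$$

Next apply Lemma 1(a) to
$$\phi:=\mathbf 1_{\{R_2<|x|\le R_3\}}-\tfrac\eta{1-2\eta}\mathbf 1_{\{|x|\le R_2\}} .$$
It gives $\int_0^T\phi(X)=o_{\mathbf P}(T)$. Since $\phi\le(1+\eta)\mathbf 1_{\{|x|>R_2\}}-\eta$, the path spends time at least $\eta T/2$ beyond $R_2$, with probability tending to $1$. Hence $A(T)/(TR_1^2)\to\infty$ in probability.

Finally, by the Cauchy–Schwarz inequality,
$$\frac{|\int_0^TXy|}{\sqrt{A(T)}}\le\min\Big(1,R_1\sqrt{T/A(T)}\Big)+\Big(\int_0^Ty^2\mathbf 1_{\{|X|>R_1\}}\Big)^{1/2}.$$
Take expectations, use (17), and let $\eta\to0$. ∎

**Theorem 13.** *Assume (H). Then $\rho(T)\to0$ in probability if and only if $M$ is slowly varying. If $M$ is not slowly varying, then $\limsup_T\mathbf P(\rho(T)\ge1-\delta)>0$ for every $\delta>0$.*

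**Proof.** For bounded $M$, use Theorem 11. Let $M$ be unbounded and slowly varying. Proposition 12 with $y=T^{-1/2}$ gives $Y_{ii}(T)/A_i(T)\to1$ in probability. Applying it conditionally on $X_2$, with $y=(X_2-\bar X_2)/\sqrt{Y_{22}(T)}$, then gives $\rho(T)\to0$ in probability.

If $M$ is not slowly varying, there are infinitely many records $r$ with $\varepsilon(r)\ge\varepsilon_0>0$. Put $N_0:=K_0/\varepsilon_0+1$, and consider the deterministic time $\zeta:=N_0r^2$. By Lemma 9, Lemma 4 with $N=N_0$, and independence, with probability at least $c$ both paths lie in $B_r$ at time $\zeta$ with energies at most $(K_0+N_0)r^4$. Lemma 8 completes the proof. ∎

### 3.4 Asymptotic distribution when the variance is finite

Suppose $M_2(\infty)<\infty$. Let $\mu$ be the mean of $\pi$, and put $\gamma(t):=\operatorname{Cov}_\pi(X(0),X(|t|))$. The function $F(x_1,x_2):=(x_1-\mu)(x_2-\mu)$ has autocovariance $\gamma^2$. The relevant condition is

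$$\int_{\mathbb R}|x|^7p(x)^2\,dx<\infty. \tag{18}$$

By (H), it is equivalent to $\sum_{r\in\mathbb D}(r^4q(r))^2<\infty$. In particular it implies finite variance.

**Proposition 14.** *Suppose the variance is finite. If (18) holds, then $\gamma\in L^2(\mathbb R)$ and $\sqrt T\rho(T)$ converges in law to $\mathcal N(0,\gamma(0)^{-2}\int_{\mathbb R}\gamma^2)$. If $\sqrt T\rho(T)$ is tight, then (18) holds.*

**Proof.** By coupling, we may take the pair to be stationary. For $r\ge1$, write $x-\mu=[x]_r+g_r$. The function $g_r$ has mean zero, is constant on $[-r,r]$, and equals $x-\mu$ elsewhere. Therefore
$$\pi(|g_r|^k)\le C\int_{|x|>r}|x|^k\,dm,\qquad k=1,2. \tag{19}$$

*Step 1: removing the sample means.* Finite variance gives $M_4(r)=o(r^2)$ and $\pi(|g_r|)=o(1/r)$. Take $r=T^{1/4}$. By Lemma 1(b) and (9),
$$\mathbf E\Big|\int_0^T(X-\mu)\,dt\Big|\le C\sqrt{TM_4(r)}+T\pi(|g_r|)=o(T^{3/4}).$$
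Thus, with $S(T):=\int_0^TF(X_1,X_2)\,dt$,
$$Y_{12}(T)=S(T)+o_{\mathbf P}(\sqrt T),\qquad Y_{ii}(T)/T\to\gamma(0). \tag{20}$$

*Step 2: sufficiency.* The autocovariance $\Gamma$ of $[x]_r$ is nonincreasing. So Lemma 1(b) gives
$$t^2\Gamma(t)\le\mathbf E\Big(\int_0^t[x]_r(X)\,du\Big)^2\le CtM_4(r).$$
By the spectral theorem, $\gamma(t)\le2\Gamma(t)+2\pi(g_r^2)$. Take $t=r^2$ with $r\in\mathbb D$, and split $M_4(r)$ and (19) into dyadic shells:
$$r\gamma(r^2)\le\frac Cr+C\sum_{R\in\mathbb D}R^4q(R)\min\Big(\frac rR,\frac Rr\Big).$$
Under (18), Young's inequality shows that the right side is square-summable over $r\in\mathbb D$. Since $\gamma$ is monotone, $\gamma\in L^2$. The Kipnis–Varadhan theorem and (20) give the normal limit.

*Step 3: tightness gives a variational bound.* Suppose $S(T)/\sqrt T$ is tight. Let $e_\alpha$ be an independent exponential time of rate $\alpha$. There is $c_0>0$ such that the functions
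$$w_\alpha(x):=\mathbf E_x\exp\big(ic_0\sqrt\alpha\,S(e_\alpha)\big),\qquad x\in\mathbb R^2,$$
satisfy $\operatorname{Re}\int w_\alpha\,d\pi^{\otimes2}\ge1/2$ for all small $\alpha$.

Let $\mathcal L$ be the generator of the pair. The Markov property gives $w_\alpha=1+ic_0\sqrt\alpha\,(\alpha-\mathcal L)^{-1}(Fw_\alpha)$. As $Fw_\alpha\in L^2$, this means
$$\alpha(w_\alpha-1)-\mathcal Lw_\alpha=ic_0\sqrt\alpha\,Fw_\alpha. \tag{21}$$
Multiply by $\bar w_\alpha$, integrate, and take real parts. Since $|w_\alpha|\le1$, we get $\mathcal E(w_\alpha)\le\alpha$. Along a subsequence $\alpha\to0$, $w_\alpha$ therefore converges weakly to a function with zero Dirichlet form. This limit is a constant of modulus at least $1/2$.

For $g\in C_c^1(\mathbb R^2)$, (21) gives
$$c_0\Big|\int Fw_\alpha g\,d\pi^{\otimes2}\Big|\le2\sqrt\alpha\,\|g\|_\infty+\mathcal E(g)^{1/2}.$$
Passing to the limit,
$$\Big|\int Fg\,d\pi^{\otimes2}\Big|\le\frac2{c_0}\,\mathcal E(g)^{1/2}. \tag{22}$$

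*Step 4: necessity.* Put $a_r:=r^4p(r)$. Let $\mathcal G$ be the set of dyadic $r\ge2|\mu|$ with $a_{2r}\ge a_r/2$. For $r\in\mathcal G$, (H) shows that $p$ is comparable to $p(r)$ on $[r,2r]$. Fix a nonzero $\psi\ge0$ in $C_c^1((1,2))$. For a finite set $\mathcal G'\subset\mathcal G$, take
$$g(x_1,x_2):=\sum_{r\in\mathcal G'}r^4\psi(x_1/r)\psi(x_2/r).$$
The summands have disjoint supports, so
$$\int Fg\,d\pi^{\otimes2}\ge c\sum_{\mathcal G'}a_r^2,\qquad \mathcal E(g)\le C\sum_{\mathcal G'}a_r^2 .$$
By (22), $\sum_{\mathcal G}a_r^2<\infty$.

We always have $a_{2r}\le16\kappa a_r$, and $a_{2r}<a_r/2$ for large $r\notin\mathcal G$. Hence $\sum_{r\le R}a_{2r}^2\le C+\frac14\sum_{r\le R}a_r^2$ for every $R$, and so $\sum_{\mathbb D}a_r^2<\infty$. The same argument applies on the negative half-line. With (H), this proves (18). ∎

Step 3 is a general converse to the Kipnis–Varadhan theorem, for which we claim no priority. Questions of this type for Markov chains are discussed in [10].

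### 3.5 The denominator and numerator terms when the variance is infinite

It remains to exclude that a large denominator makes $\sqrt T\rho(T)$ tight. In Lemmas 15 and 16 we suppose that $M$ is slowly varying and $M_2(\infty)=\infty$. Put

$$\lambda:=\liminf_{r\to\infty}\frac{\log(1/q(r))}{\log r}.$$

Since $rq(r)\le\kappa M(r)=r^{o(1)}$, we have $\lambda\ge1$. Infinite variance gives $\lambda\le3$. Fix $\eta\in(0,1/2)$.

**Lemma 15.** *We have $A(T)=O_{\mathbf P}\big(T^{4/(1+\lambda-\eta)}\big)$.*

**Proof.** Let $\lambda':=\lambda-\eta$. Then $p(x)\le C(1+|x|)^{-\lambda'}$. Hence, for $R\ge2$, we have $v(\pm R)\ge cR^{1+\lambda'}$ and $M_2(R)\le CR^{3-\lambda'}$.

Take $R=KT^{1/(1+\lambda')}$. By (7), the path leaves $[-R,R]$ before time $T$ with probability at most $CK^{-1-\lambda'}$. By (6), the mean energy acquired inside $[-R,R]$ is at most $CTR^{3-\lambda'}=CK^{3-\lambda'}T^{4/(1+\lambda')}$. ∎

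**Lemma 16.** *There are $c>0$ and arbitrarily large $r$ such that, with $\Theta:=r^{2\lambda+3\eta}$,*
$$\mathbf P\big(|Y_{12}(T)|\ge r^4/4\big)\ge c\qquad\text{for all }T\in[4\Theta,5\Theta].$$

**Proof.** The sequence $r^{\lambda+\eta}q(r)$, $r\in\mathbb D$, is unbounded. Take a large $r$ at which it exceeds $1$ and all its earlier values. Then $r$ is regular and $q(r)\ge r^{-\lambda-\eta}$. Note also that $r^2=o(\Theta)$.

*Step 1: a simultaneous visit to $B_r$.* Put $h_x(t):=e^{-t/(2\Theta)}\mathbf P_x(X(t)\in B_r)$. By (4) and (5), the mean time spent in $B_r$ before hitting $0$ is at most $Cr^2$. Splitting at that hitting time, as in the proof of (16), gives
$$\sup_{x\in B_r}\|h_x\|_2\le Cr+\|h_0\|_2 .$$

Let $R$ be a large fixed multiple of $\sqrt\Theta$. For $t\le\Theta$, symmetry, the Cauchy–Schwarz inequality and (7) give
$$\int_{B_r}P_t\mathbf 1_{B_r}\,dm=\|P_{t/2}\mathbf 1_{B_r}\|_{L^2(m)}^2\ge\frac1{M(R)}\Big(\int_{B_r}P_{t/2}\mathbf 1_{[-R,R]}\,dm\Big)^2\ge\frac{m(B_r)^2}{4M(R)} .$$
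Averaging $h_x$ over $x\in B_r$ with respect to $m$, we deduce
$$\sup_{x\in B_r}\|h_x\|_2\ge c\sqrt\Theta\,\frac{rq(r)}{M(R)}\ge r^{1+\eta/2-o(1)} .$$
So $\sup_{x\in B_r}\|h_x\|_2\le2\|h_0\|_2$ for large $r$.

Let $\zeta$ be the first time both paths are in $B_r$. By the strong Markov property and the Cauchy–Schwarz inequality,
$$\|h_0\|_2^2=\mathbf E\int_0^\infty e^{-t/\Theta}\mathbf 1_{\{X_1(t),X_2(t)\in B_r\}}\,dt\le4\|h_0\|_2^2\ \mathbf Ee^{-\zeta/\Theta}.$$
Hence $\mathbf P(\zeta\le3\Theta)\ge1/4-e^{-3}>1/5$.

*Step 2: resampling.* Put $N:=1025$. On $\{\zeta\le3\Theta\}$, start from $X_i(\zeta)$ a further solution $X_i''$, driven by fresh independent noise. Let $X_i'$ follow $X_i$ until $\zeta$, then $X_i''$ until the first meeting of $X_i''$ and $X_i$ after $\zeta+Nr^2$, and then $X_i$ again. On $\{\zeta>3\Theta\}$ put $X_i':=X_i$. By the strong Markov property, the four pairs
$$(X_1,X_2),\quad(X_1',X_2),\quad(X_1,X_2'),\quad(X_1',X_2')$$
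have the same law.

Use Lemma 4, with tolerance $1/32$, to steer each $X_i$ to $y_+$ and each $X_i''$ to $y_-$ for a time $Nr^2$. Then exchange the targets for a time $r^2$, which forces $X_i$ and $X_i''$ to meet. With Step 1, we obtain an event of probability at least $c$ on which $D_i:=X_i-X_i'$ has these properties:

- it vanishes outside $[\zeta,\zeta+(N+1)r^2]$;
- $|D_i|\le r$ everywhere;
- $D_i\ge r/16$ on $[\zeta+r^2,\zeta+Nr^2]$.

By bilinearity, the alternating sum of the four values of $Y_{12}(T)$ on this event is
$$\int_0^TD_1D_2-\frac1T\int_0^TD_1\int_0^TD_2\ \ge\ \Big(\frac{N-1}{256}-2\Big)r^4-\frac{Cr^6}\Theta\ \ge\ r^4 .$$
So one of these four identically distributed variables has modulus at least $r^4/4$. ∎

**Theorem 17.** *Assume (H). The family $(\sqrt T\rho(T))_{T\ge1}$ is tight if and only if $\int|x|^7p(x)^2dx<\infty$. In that case*
$$\sqrt T\rho(T)\overset{\mathcal L}{\longrightarrow}\mathcal N\Big(0,\ \frac2{\gamma(0)^2}\int_0^\infty\gamma(t)^2\,dt\Big)\qquad\text{as }T\to\infty .$$

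**Proof.** Proposition 14 settles the case of finite variance. If the variance is infinite, (18) fails, and we must show that tightness fails too.

If $M$ is not slowly varying, this follows from Theorem 13. Otherwise, since $Y_{ii}\le A_i$, Lemmas 15 and 16 give $\mathbf P(\sqrt T|\rho(T)|\ge cT^\beta)\ge c$ for arbitrarily large $T$, where
$$\beta:=\frac12+\frac4{2\lambda+3\eta}-\frac4{1+\lambda-\eta}.$$
As $\eta\to0$, $\beta$ tends to $\dfrac{\lambda^2-3\lambda+4}{2\lambda(1+\lambda)}>0$. It suffices to choose $\eta$ small. ∎

## 4 Discrete observations

Fix a mesh $\Delta>0$ and put $T_n:=n\Delta$. Let $\tilde\rho(n)$ be Pearson's correlation of the $n$ pairs $(X_1(k\Delta),X_2(k\Delta))$, $0\le k<n$. It is the correlation on $[0,T_n]$ of the step paths $X_i^\Delta(t):=X_i(\Delta\lfloor t/\Delta\rfloor)$. Write $Q(T):=\int_0^T(X-X^\Delta)^2dt$, and $Q_i$ for the path $X_i$. By (8),

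$$|\tilde\rho(n)-\rho(T_n)|\le2\sum_{i=1}^2\sqrt{Q_i(T_n)/Y_{ii}(T_n)}. \tag{23}$$

**Lemma 18.** *We have $Q(T)=O_{\mathbf P}(T)$, and $Q(T)=O(T\log T)$ almost surely. If $M$ is bounded, then $Q(T)=O(T)$ almost surely.*

**Proof.** Let $\omega_k:=\max_{u\le\Delta}|X(k\Delta+u)-X(k\Delta)|$, so that $Q(T_n)\le\Delta\sum_{k<n}\omega_k^2$. By Lemma 2,
$$\int_{-R}^R\mathbf P_x(\omega_0\ge h)\,m(dx)\le4\big(M(R)+2\kappa h\big)e^{-h^2/(2\Delta)}. \tag{24}$$
Hence $\int_{-R}^R\mathbf E_x\omega_0^4\,m(dx)\le CM(R)$ for $R\ge1$. If $M$ is bounded, the last claim follows from the ergodic theorem.

For fixed $K\ge1$, large $n$ and $1\le k\le n$, Lemma 3 and (2) give
$$\mathbf E\big[\omega_k^2;\,|X(k\Delta)|\le K\sqrt{T_n}\big]\le C\Big(\frac{M(K\sqrt{T_n})}{M(\sqrt{k\Delta})}\Big)^{1/2}\le C\sqrt K\,(n/k)^{1/4}.$$
Summing over $k$ and using (7) proves the first claim.

Finally, use Lemma 3 and (24) with $R=k^2$ and $h=C_1\sqrt{\log k}$. Together with (7), they show that $\sum_k\mathbf P(\omega_k\ge C_1\sqrt{\log k})<\infty$ when $C_1$ is large. This proves the second claim. ∎

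**Theorem 19.** *Assume (H), and fix $\Delta>0$.*

*(i) $\tilde\rho(n)\to0$ in probability if and only if $M$ is slowly varying.*

*(ii) If $M$ is bounded, then $\tilde\rho(n)\to0$ almost surely. Otherwise $\limsup\tilde\rho(n)=1$ almost surely.*

*(iii) $\sqrt{T_n}\tilde\rho(n)$ is tight if and only if $\int|x|^7p(x)^2dx<\infty$. In that case*
$$\sqrt{T_n}\,\tilde\rho(n)\overset{\mathcal L}{\longrightarrow}\mathcal N\Big(0,\ \frac\Delta{\gamma(0)^2}\sum_{k\in\mathbb Z}\gamma(k\Delta)^2\Big).$$

**Proof.** *Convergence in (i) and (ii).* With finite variance, use the ergodic theorem. Otherwise $Y_{ii}(T)/T\to\infty$. This holds almost surely if $M$ is bounded (Proposition 7), and in probability if $M$ is unbounded and slowly varying (Section 3.3). So (23) and Lemma 18 transfer the results for $\rho$.

*Converses in (i) and (ii).* The proofs of Theorems 11 and 13 produce intervals of horizons $T\le Cr^3$, of length $r^2$, on which $\rho(T)\ge1-\delta$ and $Y_{ii}(T)\ge r^4$. For large $r$, such an interval contains a multiple of $\Delta$. By Lemma 18, $Q_i(T)=o(r^4)$ almost surely at these horizons. So (23) applies again.

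*Part (iii), finite variance.* Take the pair stationary. Let $G(t)$ be a centered square-integrable function of $(X_1(t),X_2(t))$, with autocovariance $\Gamma$. Put
$$\xi_k:=\int_0^\Delta\big(G(k\Delta+u)-G(k\Delta)\big)\,du .$$
Since $\Gamma$ is monotone, for $j\ge1$,
$$|\mathbf E\xi_0\xi_j|\le2\Delta^2\big(\Gamma((j-1)\Delta)-\Gamma((j+1)\Delta)\big).$$
These bounds telescope, so $\sum_{k<n}\xi_k=O_{\mathbf P}(\sqrt n)$. Apply this to $x_i-\mu$ and to $F$. With Step 1 of Proposition 14, it shows that the discrete numerator equals
$$\Delta\sum_{k<n}F\big(X_1(k\Delta),X_2(k\Delta)\big)+o_{\mathbf P}(\sqrt n)=Y_{12}(T_n)+O_{\mathbf P}(\sqrt n).$$
The sample variances converge to $\gamma(0)$. Thus tightness is equivalent to that of $S(T_n)/\sqrt{T_n}$. Since $S(T)-S(T_n)$ is bounded in $L^2$ for $T\in[T_n,T_{n+1}]$, Proposition 14 shows that it is equivalent to (18). Under (18), $\sum_k\gamma(k\Delta)^2<\infty$, and the discrete Kipnis–Varadhan theorem gives the limit.

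*Part (iii), infinite variance.* By (i), we may assume that $M$ is slowly varying. Lemma 15 holds for the step path by Lemma 18, since its exponent exceeds $1$. In Lemma 16, take $T$ to be a multiple of $\Delta$. Passing to step paths moves the endpoints in the three properties of $D_i$ by at most $\Delta$. This changes the lower bound for the alternating sum by $O(r^2)$, so the lemma still holds. We conclude as in Theorem 17. ∎

## 5 Examples

**Linear drifts.** For $b=0$ we have $M(r)=2r$, and all three limit theorems fail. For $b(x)=-\theta x$ with $\theta>0$, condition (18) holds and $\gamma(t)/\gamma(0)=e^{-\theta|t|}$. Theorem 17 recovers the asymptotic variance $1/\theta$ of [5], and Theorem 19 gives $\Delta\coth(\theta\Delta)$.

**A family crossing all three boundaries.** Let $b(x)=-\theta x/(1+x^2)$ with $\theta\ge0$. This drift behaves like the OU drift near the origin and weakens at infinity. Here $p(x)=(1+x^2)^{-\theta}$, and our theorems give the following, for both continuous and discrete data.

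| Parameter | Stationary law | $\rho\to0$ in probability | $\rho\to0$ a.s. | $\sqrt T\rho$ asymptotically normal |
|---|---|---|---|---|
| $0\le\theta<1/2$ | none | no | no | no |
| $\theta=1/2$ | none | yes | no | no |
| $1/2<\theta\le3/2$ | infinite variance | yes | yes | no |
| $3/2<\theta\le2$ | finite variance | yes | yes | no |
| $\theta>2$ | finite variance | yes | yes | yes |

At $\theta=1/2$, the correlation tends to $0$ in probability, while almost surely its limit points fill $[-1,1]$.

**Slow growth of $M$ is not enough.** Let $r_k$ increase very rapidly. Take $p$ smooth, even and nonincreasing on $[0,\infty)$, with $p(0)=1$ and $p=2^k/r_{k+1}$ on $[r_k+1,r_{k+1}]$, and let $b:=p'/(2p)$. By the choice of the $r_k$, the function $M$ can be made to tend to infinity as slowly as we please. However,
$$M(r_{k+1})/M(r_{k+1}/2)\to4/3 .$$
By Theorem 13, the correlation does not tend to $0$ even in probability.
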